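# Adaptive Forecasting on the Half-Line in Classes of Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A regression function with a rapidly decreasing Fourier transform is observed in Gaussian noise on an equidistant grid, up to the present moment only. We estimate its value at a time $\tau\ge0$ ahead. For a known class $\mathcal A(\gamma,\beta,r)$ we find the minimax risk, including its constant. If one of the parameters $\gamma,r$ is unknown, adaptation costs the classical Lepski factor, again with an exact constant. If both are unknown, this ceases to be true, although any two of the classes are nested up to a constant multiple. At a fixed horizon the price then exceeds every power of the logarithm of the noise level, and we determine the constant in its exponent. We also find the critical horizon below which adaptively minimax forecasts exist and above which they do not.

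**Keywords:** Non-parametric Forecasting, Minimax Estimation, Adaptive Estimation, Entire Functions, Spectral Factorization.

## 1 Introduction

Equidistant observations on a line usually come from a process running in time. An estimator which uses the whole line can then be computed only in hindsight. It is natural to ask how much of the theory of adaptive estimation survives when the future is not available. We therefore consider the observations

$$y_\ell=f(\ell h)+\xi_\ell,\qquad \ell=0,-1,-2,\dots,\tag{1}$$

with independent $\mathcal N(0,\sigma^2)$ errors, and estimate $f(\tau)$, $\tau\ge0$, as $h\to0$. The function $f$ belongs to a class $\mathcal A(\alpha)$, $\alpha=(\gamma,\beta,r)$, of real continuous functions whose Fourier transforms satisfy

$$\int\frac{\gamma}{\beta^2}\,e^{2|\gamma t|^r}\,|\mathcal F[f](t)|^2\,dt\le1.\tag{2}$$

Put $\epsilon^2=\sigma^2h$ and $L=\log\epsilon^{-2}$.

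The problem with observations on the whole line was solved by Artiles and Levit (2003), following Golubev, Levit and Tsybakov (1996) and Lepski and Levit (1998). There the minimax variance is $V\sim\epsilon^2s_\alpha/\pi$, where $s_\alpha=\gamma^{-1}(L/2)^{1/r}$. Under the loss $|x|^p$, adaptation multiplies it by $p\log(V/\epsilon^2)$, which we call the *Lepski factor*. The class enters only through the bandwidth $s_\alpha$, so it makes no difference how many of its parameters are unknown.

In model (1) the leading role passes from the bandwidth to

$$a_\alpha=\frac{2r}{\pi(r+1)\gamma}\Big(\frac L2\Big)^{1+1/r}.\tag{3}$$

The minimax variance $V_\alpha$ is $\epsilon^2a_\alpha$ for $\tau=0$. For a fixed $\tau>0$ and $r>1$ it is $\epsilon^2\exp\{(4+o(1))\sqrt{a_\alpha\tau}\}$; Theorem 1 gives it up to a factor $1+o(1)$. When either $\gamma$ or $r$ is known, we show that the exact price of adaptation is still the Lepski factor.

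Our main results concern the case where $\gamma\in[\gamma_-,\gamma_+]$ and $r\in[r_-,r_+]$ are both unknown. For a fixed horizon and $r_->1$, the price becomes

$$\Big(\frac{\gamma_+}{\gamma_-}\Big)^{(1+o(1))\,\omega_\alpha},\qquad \omega_\alpha=\frac{2r}{e(r+1)}\,\frac{\sqrt{a_\alpha\tau}}{\log L},\tag{4}$$

however short the interval $[r_-,r_+]$ is (Corollary 1). This is larger than any power of $L$, whereas every finite collection of the same classes costs only the Lepski factor. The transition takes place at an explicit horizon

$$\tau_*=\mathrm{const}\cdot\frac{(\log L\,\log\log L)^2}{L^{1+1/r_-}}.$$

Adaptively minimax forecasts exist below $\tau_*$ and do not exist above it (Theorem 5).

The reason is as follows. A fixed change in $\gamma$ can be compensated by a change of order $1/\log L$ in $r$, leaving $a_\alpha$ unaltered. The two weights in (2) then cross inside the effective frequency band. For the sum of the two classes, the analogue of $a_\alpha$ is larger by a relative amount of order $1/\log L$. Such a change is negligible on the whole line, but in forecasting it occurs in an exponent.

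Let us relate this to earlier work. Extrapolation in a *known* class was studied by Demanet and Townsend (2019) for analytic functions and by Batenkov, Demanet and Mhaskar (2019) for entire functions. Their observation schemes differ from (1), and they obtain optimal exponents rather than exact risks. Our Lemma 1 is classical. It combines the Kolmogorov–Wiener predictor (Wiener, 1949) with the hardest one-dimensional subfamily of Donoho (1994), and for $\tau=0$ it is the discrete form of a formula of Yovits and Jackson (1955).

The closest work on adaptation is Cai and Low (2005). They showed that its cost is governed, up to constants, by a modulus of continuity between pairs of classes. They also exhibited a large cost for non-nested classes, with different smoothness on the two sides of a point. We use their principle, and the idea of auxiliary estimators indexed by pairs, which also appears in Goldenshluger and Lepski (2008). To our knowledge, the exact forecasting risks, the price (4) and the critical horizon are new.

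Section 2 fixes the setting and Section 3 contains the analytic lemmas. Known classes are treated in Section 4 and adaptation in Section 5.

## 2 The Model

We use the convention $\mathcal F[f](t)=\int e^{\mathbf itx}f(x)\,dx$. The numbers $\sigma,p>0$ are fixed and known, $\xi$ denotes a standard normal variable, and $\Lambda=\log L$. The parameter $\alpha$ ranges over a fixed *box*

$$\mathcal K=[\gamma_-,\gamma_+]\times[\beta_-,\beta_+]\times[r_-,r_+]\subset(0,\infty)^3.$$

The box is called *full* if $\gamma_-<\gamma_+$ and $r_-<r_+$. The horizon is $\tau=mh$, where the integer $m\ge0$ may depend on $h$. Throughout we assume

$$\tau=o\big(L^{1-1/r_-}/\Lambda^2\big).\tag{5}$$

This always allows $\tau=0$. If $r_->1$, it also allows $\tau$ to tend to a finite positive limit; we call this the case of a *fixed horizon*. Fixed horizons with $r_-\le1$ are not considered.

A *forecast* $\tilde f$ is any estimator of $f(\tau)$ based on (1). Its risk is

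$$R(\tilde f,\alpha)=\sup_{f\in\mathcal A(\alpha)}\big(\mathbf E_f|\tilde f-f(\tau)|^p\big)^{2/p}.$$

All asymptotic relations refer to $h\to0$ and are uniform over the box. The positive constants $c,C$ depend only on $\mathcal K,\sigma,p$.

For a positive function $\rho$, define

$$\|f\|_\rho^2=\frac1{2\pi\epsilon^2}\int\frac{|\mathcal F[f]|^2}{\rho},\qquad \|f\|_h^2=\frac1{\sigma^2}\sum_{\ell\le0}f(\ell h)^2.$$

Then $\mathcal A(\alpha)=\{\|f\|_{\rho_\alpha}\le1\}$, where $\rho_\alpha(t)=\frac{\beta^2}{2\pi\gamma}e^{L-2|\gamma t|^r}$. The function $\lambda_\alpha(t)=(L-2|\gamma t|^r)_+$ has support $[-s_\alpha,s_\alpha]$ and integral $2\pi a_\alpha$.

**Definition 1** *A profile is a function $\lambda=\max(\lambda_\alpha,\lambda_{\alpha'})$ with $\alpha,\alpha'\in\mathcal K$. We denote its support by $[-s,s]$ and put*

$$a=\frac1{2\pi}\int\lambda,\qquad N=\sqrt{a\tau},\qquad \Phi(w)=\frac1{2\pi a}\int\frac{w\,\lambda(t)}{w^2+\tau t^2/a}\,dt,$$

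$$S=N\min_{1/2\le w\le2}\{w+\Phi(w)\}.$$

*With the modified Bessel functions $I_0,I_1$, let*

$$V=\epsilon^2a\,G(N)\,e^{2S},\qquad G(N)=e^{-4N}\big(I_0^2(2N)-I_1^2(2N)\big).\tag{6}$$

*We write $V_{\alpha\alpha'}$ for this number, and set $V_\alpha=V_{\alpha\alpha}$ and $u_\alpha=\log(V_\alpha/\epsilon^2)$.*

We call $a$ the *mass* of the profile. Clearly $a\asymp sL$ and $ha\to0$. By (5), $N=o(L/\Lambda)$. Since $\tau s^2/a\asymp N^2/L^2$,

$$\Phi(w)=\frac1w+O(N^2/L^2)\quad(\operatorname{Re}w\ge1/4),\qquad S=2N+O(N^3/L^2).\tag{7}$$

In particular, the minimizer $w_h$ in the definition of $S$ tends to 1, and $\Phi'(w_h)=-1$. The function $G$ is continuous and positive, and $G(N)\sim1/(8\pi N^2)$ as $N\to\infty$. Therefore

$$|\log(V/\epsilon^2)-\log a-4N|\le N+C,\qquad u_\alpha\asymp\Lambda+\sqrt{a_\alpha\tau}=o(L).\tag{8}$$

## 3 Auxiliary Results

Let $\rho=\rho_1+\rho_2$, where each summand is a positive multiple of some $\rho_\alpha$. Put $J=[-\pi/h,\pi/h]$ and $\bar\rho(t)=\sum_{k\in\mathbb Z}\rho(t+2\pi k/h)$. For $|z|<1$ define

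$$\Psi(z)=\sum_{j\ge0}\psi_jz^j=\exp\Big\{\frac{hc_0}2+h\sum_{j\ge1}c_jz^j\Big\},\qquad c_j=\frac1{2\pi}\int_J\cos(jht)\log(1+\bar\rho(t))\,dt.\tag{9}$$

This is the outer function with $|\Psi(e^{\mathbf ith})|^2=1+\bar\rho(t)$. Both $\Psi$ and $1/\Psi$ are bounded. Let

$$M(\rho)=\begin{cases}\sigma^2(1-\psi_0^{-2}),&m=0,\\ \sigma^2(\psi_0^2+\dots+\psi_{m-1}^2-1),&m\ge1.\end{cases}\tag{10}$$

**Lemma 1** (a) *There is a linear forecast $T_\rho$ with variance $v^2$ and absolute bias at most $B\|f\|_\rho$, where*

$$v^2+B^2=M(\rho),\qquad B^2\le2\big(M(\rho)-M(\rho/2)\big).$$

(b) *There are real continuous functions $\varphi_1,\varphi_2$ such that $\varphi=\varphi_1+\varphi_2$ satisfies $\varphi(\tau)=\sqrt{M(\rho)}$, and each of $\|\varphi\|_h$, $\|\varphi\|_\rho$, $\|\varphi_1\|_{\rho_1}$, $\|\varphi_2\|_{\rho_2}$ is at most 1.*

**Proof.** (a) For real square summable weights $w_\ell$, $\ell\le0$, put $U(t)=e^{-\mathbf it\tau}-\sum w_\ell e^{-\mathbf it\ell h}$. The forecast $\sum w_\ell y_\ell$ has variance $v^2$, and by Fourier inversion and the Cauchy–Schwarz inequality its absolute bias is at most $B\|f\|_\rho$, where

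$$v^2=\sigma^2\sum w_\ell^2,\qquad B^2=\frac{\epsilon^2}{2\pi}\int\rho|U|^2.\tag{11}$$

The bias bound extends from finitely supported weights to all weights because $\bar\rho$ is bounded.

We minimize $v^2+B^2$. Write $z=e^{\mathbf ith}$ and $F(z)=z^mU=1-\sum w_\ell z^{m-\ell}$, an element of the Hardy space $H^2$.

If $m\ge1$, then $v^2+B^2=\sigma^2(\|\Psi F\|^2_{H^2}-1)$. Here $\Psi F$ runs over all elements of $H^2$ with real coefficients beginning with $\psi_0,\dots,\psi_{m-1}$. The minimum is attained when the remaining coefficients vanish.

If $m=0$, then $v^2+B^2=\sigma^2(1-2F(0)+\|\Psi F\|_{H^2}^2)$, which is minimal for $F=1/(\psi_0\Psi)$.

In both cases the minimum is (10). Using the optimal weights for $\rho$ in the problem with $\rho/2$ gives $M(\rho/2)\le M(\rho)-B^2/2$.

(b) Take the optimal $U$, write $M=M(\rho)$, and define $\mathcal F[\varphi_i]=\epsilon^2\rho_i\overline U/\sqrt M$. Then

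$$\|\varphi_1\|_{\rho_1}^2+\|\varphi_2\|^2_{\rho_2}=\|\varphi\|_\rho^2=B^2/M.$$

Differentiating $v^2+B^2$ in $w_\ell$ gives $\sqrt M\varphi(\ell h)=\sigma^2w_\ell$, so $\|\varphi\|_h^2=v^2/M$. Finally, inserting $e^{-\mathbf it\tau}=U+\sum w_\ell e^{-\mathbf it\ell h}$ in the inversion formula gives $\sqrt M\varphi(\tau)=B^2+v^2=M$. □

**Lemma 2** *Uniformly in $\alpha,\alpha'\in\mathcal K$ and $L^{-2}\le A\le1$,*

$$M(A\rho_\alpha+A\rho_{\alpha'})\sim V_{\alpha\alpha'}.$$

**Proof.** Let $\rho=A\rho_\alpha+A\rho_{\alpha'}$ and let $\lambda$ be the corresponding profile. We have $cL^{-2}e^\lambda\le1+\rho\le Ce^\lambda$ and $\int_{|t|>s}\rho\le Cs$. Moreover, $0\le\log(1+\bar\rho)-\log(1+\rho)\le\bar\rho-\rho$, and $\int_J(\bar\rho-\rho)=\int_{|t|>\pi/h}\rho$. Hence

$$\int_J|\log(1+\bar\rho)-\lambda|\le Cs\Lambda=O(a\Lambda/L).\tag{12}$$

Thus $c_0\sim a$, which settles the case $m=0$. For $m\ge1$, put $k_j=\psi_j/h$. Then

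$$M(\rho)/\epsilon^2=a(1+o(1))+h\sum_{0<j<m}k_j^2.\tag{13}$$

Passing to subsequences, we may assume that $N$ is bounded or that $N\to\infty$.

**The case of bounded $N$.** Now $\tau s\asymp N^2/L\to0$, so (12) gives $c_j\sim a$ uniformly in $0\le j\le m$. Expanding the exponential in (9),

$$\psi_j=\psi_0\sum_{n\ge1}\frac{h^n}{n!}\sum_{j_1+\dots+j_n=j}c_{j_1}\cdots c_{j_n},$$

where the inner sum is over positive integers and has $\binom{j-1}{n-1}$ terms. Since $ha\to0$ and $jha\le N^2$, dominated convergence gives, uniformly in $0<j<m$,

$$\frac{k_j}a=\sum_{n\ge1}\frac{(jha)^{n-1}}{n!\,(n-1)!}+o(1)=\frac{I_1(2\sqrt{jha})}{\sqrt{jha}}+o(1).$$

The sum in (13) is thus a Riemann sum. Using $(I_0^2-I_1^2)'(x)=2I_1^2(x)/x$, we get

$$\frac{M(\rho)}{\epsilon^2a}=1+\int_0^{N^2}I_1^2(2\sqrt x)\,\frac{dx}x+o(1)=e^{4N}G(N)+o(1).$$

This is the assertion, because $S=2N+o(1)$ by (7).

**The case $N\to\infty$.** Put

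$$x_0=\sqrt{a/\tau}=a/N,\qquad x=w_hx_0,\qquad H(\zeta)=N\Phi(\zeta/x_0)=\frac1{2\pi}\int\frac{\lambda(t)\,dt}{\zeta+\mathbf it}.$$

Then $S=\tau x+H(x)$ and $hx_0\to0$. Summing the series in (9),

$$H_h(\zeta):=\log\Psi(e^{-h\zeta})=\frac1{2\pi}\int_J\frac h2\coth\Big(\frac{h(\zeta+\mathbf it)}2\Big)\log(1+\bar\rho(t))\,dt.$$

For $\zeta\in x+\mathbf iJ$, the kernel in this integral is bounded by $h/2+1/x$. For $|t|\le s$ it equals $(\zeta+\mathbf it)^{-1}+O(h)$. Hence, by (12),

$$\sup_{\zeta\in x+\mathbf iJ}|H_h(\zeta)-H(\zeta)|=O(N\Lambda/L+ha)=o(1).\tag{14}$$

By Cauchy's formula, for $j\ge1$,

$$k_j=\frac1{2\pi}\int_J\big(e^{H_h(x+\mathbf it)}-1\big)e^{jh(x+\mathbf it)}\,dt=k_j'+k_j'',\tag{15}$$

where $k_j'$ is the contribution of $|t|\le x_0/4$.

Consider $g(t)=\Phi(w_h+\mathbf it)-\Phi(w_h)+\mathbf it$ for $|t|\le1/4$. We have $g(0)=g'(0)=0$. By (7) and Cauchy's estimates, $g''(t)\to-2(1+\mathbf it)^{-3}$ uniformly. Hence $\operatorname{Re}g(t)\le-t^2/2$ for small $h$, and $e^{Ng(t/\sqrt N)}\mathbb 1_{\{|t|\le\sqrt N/4\}}$ converges to $e^{-t^2}$ in $L^1$. On the range defining $k_j'$, (14) gives $e^{H_h}-1=e^H(1+o(1))$. Consequently, with $\tau_j=\tau-jh$ and uniformly in $j$,

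$$k_j'=\frac{x_0\,e^{S-x\tau_j}}{2\sqrt{\pi N}}\Big(e^{-x_0^2\tau_j^2/(4N)}+o(1)\Big).$$

Since $hx_0\to0$ and $x_0\tau=N\to\infty$, it follows that

$$h\sum_{0<j<m}|k_j'|^2\sim\frac{x_0^2e^{2S}}{4\pi N}\cdot\frac1{2x_0}=\frac{a\,e^{2S}}{8\pi N^2}\sim\frac V{\epsilon^2}.$$

For $|t|>x_0/4$, relations (7) and (14) give $0\le\operatorname{Re}H_h(x+\mathbf it)\le H(x)-N/20$. Also $|e^{H_h}-1|\le|H_h|e^{\operatorname{Re}H_h}$, and

$$\frac1{2\pi}\int_J|H_h(x+\mathbf it)|^2dt\le hc_0^2\sum_{j\ge0}e^{-2xjh}\le CaN.$$

Parseval's identity now yields $h\sum_{0<j<m}|k_j''|^2\le CaNe^{2S-N/10}$. This quantity and the first term of (13) are both $o(V/\epsilon^2)$, and the lemma follows. □

The last lemma shows how a small change of the profile is amplified.

**Lemma 3** *Let $\lambda\le\lambda^+$ be profiles whose masses satisfy $D=a^+/a-1\to0$. Then*

$$\log(V^+/V)=2ND(1+o(1))+o(1).$$

**Proof.** The case $\tau=0$ is trivial, so let $\tau>0$. Since $a^+G(N^+)\sim aG(N)$, it suffices to evaluate $S^+-S$. The numbers $S$ and $S^+$ are the minima of $\tau x+H(x)$ and $\tau x+H^+(x)$, with $H,H^+$ defined as above. Both minimizers are $x_0(1+o(1))$, so each is admissible in the other problem. Therefore $S^+-S$ lies between the values of $H^+-H$ at these two points. The function $\lambda^+-\lambda$ is non-negative and is supported where $|t|=o(x_0)$. Hence both values equal $(1+o(1))(a^+-a)/x_0=(1+o(1))ND$. □

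## 4 Minimax Forecasting in $\mathcal A(\gamma,\beta,r)$

We begin with a known class, which provides the benchmark for adaptation.

**Theorem 1** *Uniformly in $\alpha\in\mathcal K$,*

$$R(T_{\rho_\alpha},\alpha)\sim\inf_{\tilde f}R(\tilde f,\alpha)\sim(\mathbf E|\xi|^p)^{2/p}\,V_\alpha.$$

**Proof. Upper bound for the risk.** By Lemma 2, $M(\rho_\alpha)\sim M(\rho_\alpha/2)\sim V_\alpha$. By Lemma 1(a), the error of $T_{\rho_\alpha}$ is therefore Gaussian with mean $o(\sqrt{V_\alpha})$ and variance $V_\alpha(1+o(1))$, uniformly over the class.

**Lower bound for the risk.** Fix $Q\ge1$ and apply Lemma 1(b) to $\rho=\rho_\alpha/Q^2$. The functions $\theta\varphi$, $|\theta|\le Q$, belong to $\mathcal A(\alpha)$, and $\varphi(\tau)^2\sim V_\alpha$. In this family there is a sufficient statistic which is normal with mean $\theta$ and variance $\|\varphi\|_h^{-2}\ge1$. For a single $\mathcal N(\theta,1)$ observation, $\inf_{\hat\theta}\sup_{|\theta|\le Q}\mathbf E|\hat\theta-\theta|^p$ tends to $\mathbf E|\xi|^p$ as $Q\to\infty$ (Ibragimov and Has'minskii, 1981, Ch. II). It remains to let $h\to0$ and then $Q\to\infty$. □

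**Remark 1** *By (7),*

$$V_\alpha\sim\epsilon^2a_\alpha\big(I_0^2-I_1^2\big)(2\sqrt{a_\alpha\tau})\qquad\text{whenever } a_\alpha\tau=o(L^{4/3}).\tag{16}$$

*At $\tau=0$, the loss of the future observations thus multiplies the minimax variance by $rL/(r+1)$. For a fixed horizon, $V_\alpha\sim\epsilon^2e^{2S}/(8\pi\tau)$, and for $r>3$ this simplifies to $\epsilon^2e^{4\sqrt{a_\alpha\tau}}/(8\pi\tau)$.*

## 5 Adaptive Minimax Forecasting

### 5.1 Adaptive Forecasting in Functional Scales

We adopt the optimality criterion of Lepski and Levit (1998). As competitors we take the class used for the lower bounds of Artiles and Levit (2003): the class $\mathcal F_p^0$ of forecasts with $\mathbf E_0|\tilde f|^p=O(\epsilon^p)$ at $f=0$.

**Definition 2** *A forecast $\hat f\in\mathcal F^0_p$ is adaptively minimax on $\mathcal K$ if every $\tilde f\in\mathcal F_p^0$ satisfies*

$$\limsup_{h\to0}\sup_{\alpha\in\mathcal K}\frac{R(\hat f,\alpha)}{R(\tilde f,\alpha)}\le1.$$

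Let $\omega_\alpha$ be as in (4), and let $\omega_*$ and $a_*$ be the values of $\omega_\alpha$ and $a_\alpha$ at $\gamma=\gamma_-$, $r=r_-$. For small $h$, $\omega_\alpha$ is non-increasing in $r$, so $\omega_\alpha\le(\gamma_-/\gamma)^{1/2}\omega_*$. For a full box put $d_0=\log(\gamma_+/\gamma_-)$, $d_*=\min(d_0,2)$ and

$$\Omega_*=\max_{0\le d\le d_0}de^{-d/2}\omega_*=d_*e^{-d_*/2}\omega_*,\qquad\Omega_\alpha=\min(d_0\omega_\alpha,\Omega_*).\tag{17}$$

Note that $\Omega_\alpha\asymp\omega_\alpha$. The next lemma measures how much harder a pair of classes is than its members.

**Lemma 4** *Let $\alpha,\alpha'\in\mathcal K$ with $V_{\alpha'}\le V_\alpha$. Put $X=\log(V_{\alpha\alpha'}/V_\alpha)$ and $Y=\log(V_{\alpha\alpha'}/V_{\alpha'})$.*

(a) *If $\gamma=\gamma'$ or $r=r'$, then $X\le o(1)$.*

*If the box is full, the following also hold.*

(b) *$X\le(1+o(1))\Omega_\alpha+o(1)$.*

(c) *If $\omega_\alpha\le\Lambda^2$, then either $X\le o(1)$ or $Y\le C(1+\omega_\alpha)\log\Lambda$.*

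(d) *If $a_\alpha=a_{\alpha'}$, then $\omega_{\alpha'}=(1+o(1))\omega_\alpha$, and both $X$ and $Y$ equal $\big(|\log(\gamma/\gamma')|+o(1)\big)\omega_\alpha+o(1)$.*

**Proof.** If one of $\lambda_\alpha,\lambda_{\alpha'}$ dominates the other, then $X\le0$, and equal masses force the two profiles to coincide. All assertions are then clear. This case includes $r=r'$.

Otherwise rename the two points $\alpha_1,\alpha_2$ so that $r_1>r_2$. Put $b_i=1+1/r_i$ and $\delta=b_2-b_1>0$, so that $a_i=Ls_i/(\pi b_i)$. The functions $2(\gamma_it)^{r_i}$ cross at a single point $t_0>0$, and their common value there is $Le^{-\nu}$ with $\nu>0$. Thus $t_0=s_ie^{-\nu/r_i}$ for $i=1,2$. We have $\lambda_1>\lambda_2$ exactly when $0<|t|<t_0$. The mass $a_{12}$ of $\max(\lambda_1,\lambda_2)$ therefore satisfies

$$a_{12}-a_2=\frac{Le^{-\nu}t_0}{\pi}\Big(\frac1{r_2+1}-\frac1{r_1+1}\Big).$$

With $D_i=a_{12}/a_i-1$ and $d=\log(\gamma_2/\gamma_1)$, we obtain the exact identities

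$$D_2=\frac\delta{b_1}e^{-b_2\nu},\qquad\frac{a_2}{a_1}=\frac{b_1}{b_2}e^{\delta\nu},\qquad d=\delta\Big(\log\frac L2-\nu\Big).\tag{18}$$

Let $X_i=\log(V_{\alpha_1\alpha_2}/V_{\alpha_i})$. Then $X=\min(X_1,X_2)$ and $Y=\max(X_1,X_2)$.

If $d=0$, then $\nu=\log(L/2)$ and $D_2=O(1/L)$. Lemma 3 gives $X_2=o(1)$, which proves (a).

In general $\delta e^{-\nu/2}\le C/\Lambda$. For $\nu\le\Lambda/2$ this follows from the last identity in (18), and for larger $\nu$ it is obvious. Hence $D_2\le Ce^{-\nu/2}/\Lambda$. By (8), the assumption $V_{\alpha'}\le V_\alpha$ implies $a_{\alpha'}\le Ca_\alpha$. Lemma 3 therefore gives

$$X\le X_2\le C\omega_\alpha e^{-\nu/2}+o(1).\tag{19}$$

This proves (b) and (c) when $\nu>6\log\Lambda$.

Now let $\nu\le6\log\Lambda$ and put $\kappa=b_2\nu$. By (18) we have $0<d\le d_0$, $\delta=(d/\Lambda)(1+O(\Lambda^{-1}\log\Lambda))$ and $a_1\sim a_2$. Expanding (18),

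$$D_2=\frac d{b_2\Lambda}\big(e^{-\kappa}+o(1)\big),\qquad D_1=\frac d{b_2\Lambda}\big(e^{-\kappa}+\kappa-1+o(1)\big).$$

Both $\omega_{\alpha_1}$ and $\omega_{\alpha_2}$ are $(1+o(1))\omega_\alpha$. By Lemma 3,

$$\begin{aligned}X_2&=(e+o(1))\,d\,\omega_{\alpha_2}\big(e^{-\kappa}+o(1)\big)+o(1),\\ X_1&=(e+o(1))\,d\,\omega_{\alpha_2}\big(e^{-\kappa}+\kappa-1+o(1)\big)+o(1).\end{aligned}\tag{20}$$

This gives (c).

The function $e^{-\kappa}$ decreases, $e^{-\kappa}+\kappa-1$ increases, and both equal $1/e$ at $\kappa=1$. So $X\le(1+o(1))d\,\omega_{\alpha_2}+o(1)$. Since $\gamma_2\ge\gamma_-e^d$, we have $d\,\omega_{\alpha_2}\le de^{-d/2}\omega_*\le\Omega_*$. Together with $d\le d_0$ this proves (b).

Finally, if $a_1=a_2$, then $\nu=\delta^{-1}\log(b_2/b_1)\in[1/b_2,1/b_1]$. Hence $\kappa\to1$, and (20) gives (d). □

### 5.2 The Adaptive Forecast: Upper Bound

**Theorem 2** *For every box there is a forecast $\hat f\in\mathcal F^0_p$ with the following properties, uniformly in $\alpha\in\mathcal K$.*

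(a) *If $\gamma_-=\gamma_+$ or $r_-=r_+$, then $R(\hat f,\alpha)\le(1+o(1))\,pu_\alpha V_\alpha$.*

(b) *If the box is full, then*

$$R(\hat f,\alpha)\le V_\alpha\max\Big\{(1+o(1))\,pu_\alpha,\ \exp\big(\Omega_\alpha+o(\Omega_\alpha+\log\Lambda)\big)\Big\}.$$

**The adaptive forecast.** For each level $n=1,2,\dots$ consider the points

$$\Big(\gamma_-+\frac in(\gamma_+-\gamma_-),\ e\beta_+,\ r_-+\frac jn(r_+-r_-)\Big),\qquad0\le i,j<n.$$

Retain a point $\alpha$ at level $n$ if $n\le2u_\alpha^3$. By (8) this produces a finite list $\alpha_1,\alpha_2,\dots$, with levels $n_1,n_2,\dots$. The preceding lemmas apply to these points after enlarging the range of $\beta$. Write $\rho_i,V_i,u_i,\omega_i,\Omega_i$ for the quantities attached to $\alpha_i$. Add an index $0$, representing the class $\{0\}$, with $\rho_0=0$, $V_0=\epsilon^2$ and $n_0=1$. Note that $\sum_jn_j^{-4}\le C$.

Let $T_{ij}=T_{\rho_i+\rho_j}$ and $M_{ij}=M(\rho_i+\rho_j)$, with $T_{00}=M_{00}=0$. Define

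$$z_{ij}=\sqrt{M_{ij}}\,\Big[1+\Big(p\log_+\frac{\Lambda^2M_{ij}}{V_i}+8\log n_j\Big)^{1/2}\Big],\qquad Z_i=\max_{j:\,V_j\le V_i}(z_{ij}+z_{ji}).\tag{21}$$

The discrepancy between a candidate value $\theta\in\mathbb R$ and the $i$-th class is

$$\Delta_i(\theta)=\max_j\big(|\theta-T_{ij}|-z_{ij}\big)_+.$$

Finally, let

$$(\hat\imath,\hat f)=\arg\min_{(i,\theta)}\big\{\Delta_i(\theta)+Z_i/\Lambda\big\},\tag{22}$$

taking the smallest $i$, and then the smallest $\theta$, in case of ties.

**Proof of Theorem 2. The error on a class of the list.** Let $f$ belong to the $k$-th class, and put $\eta=\Delta_k(f(\tau))$. By Lemma 1(a), for every $j$ the error $|T_{kj}-f(\tau)|$ is stochastically dominated by $\sqrt{M_{kj}}(1+|\xi|)$. Since $\mathbf E(|\xi|-x)_+^p\le Ce^{-x^2/2}$ for $x\ge0$,

$$\mathbf E_f\eta^p\le C\,(V_k/\Lambda^2)^{p/2}\sum_jn_j^{-4}\le C\,(V_k/\Lambda^2)^{p/2}.\tag{23}$$

Comparing the minimum in (22) with the value at $(k,f(\tau))$ gives

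$$\Delta_{\hat\imath}(\hat f)\le\eta+Z_k/\Lambda,\qquad Z_{\hat\imath}\le Z_k+\Lambda\eta.$$

Furthermore, $T_{\hat\imath k}=T_{k\hat\imath}$ and $z_{\hat\imath k}+z_{k\hat\imath}\le\max(Z_{\hat\imath},Z_k)$. Hence

$$|\hat f-f(\tau)|\le z_{\hat\imath k}+\Delta_{\hat\imath}(\hat f)+z_{k\hat\imath}+\eta\le(1+\Lambda^{-1})Z_k+(2+\Lambda)\eta.\tag{24}$$

By (23), the $p$-th moment of the last term is at most $CV_k^{p/2}$. As $Z_0=0$ for small $h$, taking $k=0$ shows that $\hat f\in\mathcal F_p^0$. For $k\ge1$ this moment is $o((u_kV_k)^{p/2})$. It therefore suffices to prove the asserted bounds with $Z_k^2$ in place of the risk.

**The size of $Z_k$.** Let $V_j\le V_k$, and let $X,Y$ be as in Lemma 4 for the pair $\alpha_k,\alpha_j$. For $j=0$ put $X=0$ and $Y=u_k$. In all cases $X\le Y\le X+u_k$. Each of $\log n_j$, $\log n_k$ and $\log\Lambda$ is $O(\log u_k)$. By Lemma 2,

$$z_{jk}+z_{kj}\le(1+o(1))\sqrt{V_ke^X}\,\Big(\sqrt{pX_+}+\sqrt{pY_+}+C\sqrt{\log u_k}\Big).\tag{25}$$

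If $X\le o(1)$, the square of the right-hand side is at most $(1+o(1))pu_kV_k$. By Lemma 4(a), this covers all pairs in case (a).

For the remaining pairs in case (b), the square is at most $CV_ke^X(Y+\log u_k)$. We claim that

$$\log(Y+\log u_k)=o(\Omega_k+\log\Lambda).$$

If $\omega_k>\Lambda^2$, this holds because $Y+\log u_k\le L$ by (8). If $\omega_k\le\Lambda^2$, then $u_k\le C\Lambda^3$, and Lemma 4(c) gives $Y+\log u_k\le C(1+\omega_k)\log\Lambda$, which again suffices. Lemma 4(b) now yields the bound in (b).

**Passage to an arbitrary class.** Given $\alpha\in\mathcal K$, let $n=\lceil u_\alpha^3\rceil$. Choose a point $\alpha'$ of level $n$ with $0\le\gamma-\gamma'\le C/n$ and $0\le r-r'\le C/n$. Since $|\gamma t|^r\ge|\gamma't|^{r'}-1$ and $\beta'=e\beta_+$, we have $\rho_\alpha\le\rho_{\alpha'}$. Thus $\mathcal A(\alpha)\subset\mathcal A(\alpha')$.

The function $\lambda_\alpha(t)$ is Lipschitz in $(\gamma,r)$ with constant $CL\Lambda$, and $s_{\alpha'}\sim s_\alpha$. So the mass of $\max(\lambda_\alpha,\lambda_{\alpha'})$ exceeds each of $a_\alpha,a_{\alpha'}$ by a relative amount $O(\Lambda/n)=O(u_\alpha^{-2})$. Lemma 3 and (8) give $V_{\alpha'}\sim V_\alpha$, and hence $u_{\alpha'}\sim u_\alpha$. In particular, $\alpha'$ is in the list. In case (b) we also have $\Omega_{\alpha'}=(1+o(1))\Omega_\alpha$. The bounds for $\alpha'$ therefore imply those for $\alpha$. □

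**Remark 2** *For two fixed classes, the crossing value $Le^{-\nu}$ in the proof of Lemma 4 does not depend on $h$. Then $D_2=O(1/L)$ and $X\le o(1)$. Consequently, the same construction attains the bound in (a) on every fixed finite set of parameters.*

### 5.3 Lower Bounds: Optimality Results

We first show that the Lepski factor is always necessary. The argument is the two-point method of Lepski (1990).

**Theorem 3** *For every box and every $\tilde f\in\mathcal F_p^0$,*

$$\liminf_{h\to0}\inf_{\alpha\in\mathcal K}\frac{R(\tilde f,\alpha)}{pu_\alpha V_\alpha}\ge1.$$

**Proof.** Fix $0<\delta<1$ and put $\theta^2=(1-\delta)pu_\alpha$. Apply Lemma 1(b) to $\rho=\rho_\alpha/\theta^2$, and let $f_1=\theta\varphi$. Then $f_1\in\mathcal A(\alpha)$ and $\|f_1\|_h\le\theta$. By (8) and Lemma 2, $f_1(\tau)^2\sim\theta^2V_\alpha$.

By Markov's inequality, the event $\{|\tilde f|\ge\delta f_1(\tau)\}$ has $\mathbf P_0$-probability at most $e^{-pu_\alpha/2}$ for small $h$. Define $z$ by $\mathbf P(\xi>z)=e^{-pu_\alpha/2}$, so that $z\sim\sqrt{pu_\alpha}$. By the Neyman–Pearson lemma, the $\mathbf P_{f_1}$-probability of the same event is at most $\mathbf P(\xi>z-\theta)$, which tends to 0. Hence $R(\tilde f,\alpha)\ge(1+o(1))(1-\delta)^3pu_\alpha V_\alpha$, and $\delta$ is arbitrary. □

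The next bounds apply to all forecasts, whether or not they belong to $\mathcal F_p^0$. Part (b) shows that the loss is not confined to a few exceptional classes.

**Theorem 4** *Let the box be full and let $\tilde f$ be any forecast.*

(a) *We have $\ \sup_{\alpha\in\mathcal K}R(\tilde f,\alpha)/V_\alpha\ge c\exp\{(1+o(1))\Omega_*\}$.*

(b) *Suppose that the horizon is fixed. Fix $\beta\in[\beta_-,\beta_+]$ and $0<d<d_0$. In the rectangle of possible values of $(\log\gamma,1/r)$, let $\mathcal G_h$ be the closure of the set where*

$$R(\tilde f,\alpha)\le V_\alpha e^{d\omega_\alpha}.$$

*Then $\mathcal G_h$ occupies at most the proportion $d/d_0+o(1)$ of the area of the rectangle.*

**Proof.** For $\alpha,\alpha'\in\mathcal K$, apply Lemma 1(b) with $\rho_1=\rho_\alpha$ and $\rho_2=\rho_{\alpha'}$. The functions $\varphi_1\in\mathcal A(\alpha)$ and $-\varphi_2\in\mathcal A(\alpha')$ are at $\|\cdot\|_h$-distance at most 1. The error probabilities of any test between them therefore add up to at least $2\mathbf P(\xi>1/2)$. Their values at $\tau$ differ by $\sqrt{M(\rho_\alpha+\rho_{\alpha'})}$. By Lemma 2,

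$$\max\{R(\tilde f,\alpha),R(\tilde f,\alpha')\}\ge cV_{\alpha\alpha'}.\tag{26}$$

(a) Take $\alpha'=(\gamma_-e^{d_*},\beta_-,r_-)$ and $\alpha=(\gamma_-,\beta_-,r)$. For $r=r_-$ we have $a_\alpha>a_{\alpha'}$, while for $r=r_+$ and small $h$ we have $a_\alpha<a_{\alpha'}$. Choose $r$ so that $a_\alpha=a_{\alpha'}$. Since $d_*\omega_{\alpha'}=\Omega_*$, the assertion follows from (26) and Lemma 4(d).

(b) By (26) and continuity, any two points of $\mathcal G_h$ satisfy

$$cV_{\alpha\alpha'}\le\max\big(V_\alpha e^{d\omega_\alpha},V_{\alpha'}e^{d\omega_{\alpha'}}\big).$$

For a fixed horizon, $\inf_\alpha\omega_\alpha\to\infty$. If the two points have the same mass, Lemma 4(d) therefore gives $|\log(\gamma/\gamma')|\le d+o(1)$.

Replace the coordinate $1/r$ by

$$q=\frac{\log a_\alpha}{\log(L/2)}=b+\frac{\log(2/(\pi b\gamma))}{\log(L/2)},\qquad b=1+\frac1r.$$

This change of variables is one-to-one and has Jacobian $1+o(1)$. The range of $q$ has length $1/r_--1/r_++o(1)$. We have just shown that each section $q=\mathrm{const}$ of $\mathcal G_h$ has diameter at most $d+o(1)$. Fubini's theorem completes the proof. □

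**Corollary 1** *For a full box and a fixed horizon,*

$$\lim_{h\to0}\inf_{\tilde f}\sup_{\alpha\in\mathcal K}\frac1{\omega_\alpha}\log\frac{R(\tilde f,\alpha)}{V_\alpha}=\log\frac{\gamma_+}{\gamma_-},\qquad\inf_{\tilde f}\sup_{\alpha\in\mathcal K}\log\frac{R(\tilde f,\alpha)}{V_\alpha}\sim\Omega_*.$$

*The forecast of Theorem 2 attains both limits. Moreover, for every forecast, every $\beta$ and almost every fixed $(\gamma,r)$,*

$$\limsup_{h\to0}\frac1{\omega_\alpha}\log\frac{R(\tilde f,\alpha)}{V_\alpha}>0.$$

**Proof.** For a fixed horizon, $\log u_\alpha$ and $\log\Lambda$ are $o(\omega_\alpha)$. The first two relations thus follow from Theorems 2(b) and 4.

For the last one, take a sequence $h_n\to0$. A point where the assertion fails belongs to $\liminf_n\mathcal G_{h_n}$ for every $d\in(0,d_0)$. By Fatou's lemma, this set occupies at most the proportion $d/d_0$ of the rectangle. Now let $d\to0$. □

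It remains to locate the horizon at which the Lepski factor ceases to be attainable. For a full box define

$$\tau_*=\frac1{a_*}\left(\frac{(r_-+1)\,e^{1+d_*/2}}{2r_-d_*}\,\log L\,\log\log L\right)^2.\tag{27}$$

Horizons of this order satisfy (5) for every $r_->0$.

**Theorem 5** (a) *Suppose that $\gamma_-=\gamma_+$, or that $r_-=r_+$, or that the box is full and $\limsup\tau/\tau_*<1$. Then the forecast of Theorem 2 is adaptively minimax on $\mathcal K$, and uniformly in $\alpha$,*

$$R(\hat f,\alpha)\sim p\,V_\alpha\log(V_\alpha/\epsilon^2).$$

(b) *If the box is full and $\limsup\tau/\tau_*>1$, no forecast is adaptively minimax on $\mathcal K$. This remains true if the bound 1 in Definition 2 is replaced by any finite constant.*

**Proof.** For a full box, (17) and (27) give $\Omega_*=\sqrt{\tau/\tau_*}\,\log\Lambda$.

(a) If $\limsup\tau/\tau_*<1$, the exponential in Theorem 2(b) is at most $\Lambda^{1-\delta}$ for some $\delta>0$ and all small $h$. By (8) this is $o(u_\alpha)$. In all three cases the assertion now follows from Theorems 2 and 3.

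(b) Along a sequence $h\to0$ we have $\Omega_*\ge(1+\delta)\log\Lambda$ for some $\delta>0$. By (8), $u_\alpha\le C\Lambda\Omega_*$ along this sequence. Let $\tilde f$ be any forecast. Theorem 4(a) provides points $\alpha_h\in\mathcal K$ with

$$\frac{R(\tilde f,\alpha_h)}{u_{\alpha_h}V_{\alpha_h}}\ge\frac{c\,e^{(1+o(1))\Omega_*}}{\Lambda\Omega_*}\to\infty.$$

Choose $\alpha_h$ arbitrarily for the other values of $h$. Apply the construction (21)–(22) to the list consisting of the index 0 and the single point $\alpha_h$, at level 1. By (23)–(25), the resulting forecast belongs to $\mathcal F_p^0$, and its risk on $\mathcal A(\alpha_h)$ is at most $(1+o(1))pu_{\alpha_h}V_{\alpha_h}$. The ratio of the risk of $\tilde f$ to the risk of this competitor is therefore unbounded. □
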